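# A Short Proof of the Local Equivalence Theorem in Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitesimal change of a hidden Markov model may leave the distribution of the observed sequence unchanged to first order. Hayashi's local equivalence theorem describes these changes by commutators and gives an observation length sufficient to recognize them. We give a short proof, in which the matrix in the commutator is written down on a basis and checked by the product rule. The theorem as printed is false at some degenerate points. We therefore prove it, under the original hypotheses, with three amendments, and show by examples that each is necessary. The printed statement follows without change for every minimal model, and for every observable model with full support.

**Keywords** Hidden Markov model · local equivalence · exponential family · reachable subspace

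## 1 Introduction

The distribution of the observed sequence does not determine the parameters of a hidden Markov process. Ito, Amari and Kobayashi [1] described the models that share one observed process by means of two subspaces, the reachable space and the null space (see [2] for a review). Estimation requires the first-order version of this question [3]: along which tangent directions does the derivative of the observed distribution vanish? Hayashi [4] posed this problem for exponential families. His main result answers it for a fixed initial distribution [4, Theorems 2 and 5] and for the stationary one [4, Theorems 3 and 6]. The problem differs from deciding whether a neighborhood contains an exactly equivalent model, which is studied in [5].

The answer is that such a direction is a commutator, up to a term that the observer never sees. At nondegenerate points, commutators are familiar as infinitesimal changes of basis, both for linear systems [6] and for matrix product states [7]. The paper [4] also treats degenerate points, and we know of no other proof in that generality. Its argument establishes a global equivalence theorem with a length bound, applies it along a line of models, and differentiates the resulting similarity transformations. It infers from a vanishing derivative that the observed distribution is constant on the line. This inference is not valid, and the printed statement has counterexamples.

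In this paper, we work at the base point only. We choose a basis of the reachable space among the forward vectors of the process, and take the matrix that sends each basis vector to minus its derivative. One application of the product rule shows that this is the required matrix. The global equivalence theorem, quotient spaces and families of similarities are not needed. Beyond linear algebra and calculus, we use only the Perron–Frobenius theorem.

Section 2 states the results and compares them with [4]. Section 3 proves two lemmas on the derivative of the observed distribution, and Section 4 applies them to the exponential family, which completes the proof. Section 5 shows why the amendments are needed. The appendices contain two supplements that the proof does not use.

## 2 Summary of results

### 2.1 Notation

Let $\mathcal X$ and $\mathcal Y$ be the finite sets of hidden and observed states, and put $d=|\mathcal X|$. A *$\mathcal Y$-indexed transition matrix* is a family $\mathbf W=(W_y)_{y\in\mathcal Y}$ of non-negative $d\times d$ matrices whose sum $|\mathbf W|$ satisfies $u|\mathbf W|=u$, where $u$ is the row vector $(1,\dots,1)$. It is *irreducible* when $|\mathbf W|$ is.

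Let $P\in\mathbb R^d$ be an initial distribution. For a word $w=y_k\cdots y_1$ of length $|w|=k$, put
$$W_w=W_{y_k}\cdots W_{y_1},\qquad v_w=W_wP,\qquad p(w)=uv_w .$$
The empty word has $v_\emptyset=P$. The number $p(w)$ is the probability of observing $y_1,\dots,y_k$. Let $P^k[\mathbf W]$ be the matrix with rows $uW_w$, $|w|=k$. We have
$$\sum_y uW_{yw}=uW_w,\qquad \sum_y p(yw)=p(w). \tag{1}$$
Hence the spaces $K_k=\operatorname{Ker}P^k[\mathbf W]$ decrease, while the spaces $R_k=\operatorname{span}\{v_w:|w|\le k\}$ increase. The *null space* and the *reachable space* are
$$K=\bigcap_{k\ge0}K_k,\qquad R=\bigcup_{k\ge0}R_k .$$
By definition, both are invariant under every $W_y$, and $uK=0$.

Let $k_{\mathbf W}$ be the least $k$ with $K_k=K$, and let $r$ be the least $k$ with $R_k=R$. Since $K_{k+1}=\bigcap_y\{v:W_yv\in K_k\}$ and $R_{k+1}=R_0+\sum_yW_yR_k$, each chain is constant after its first repetition. Thus $k_{\mathbf W},r\le d-1$.

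### 2.2 Local equivalence

Fix an irreducible $\mathbf W$. For a function $g(y,x,x')$ on the support of $\mathbf W$, put
$$D_y(x|x')=g(y,x,x')W_y(x|x'),$$
with value $0$ outside the support. As in [4], let $\mathcal G_1$ be the space of those $g$ with $u\sum_yD_y=0$.

Each $g\in\mathcal G_1$ generates an exponential family $\mathbf W(t)$ with $\mathbf W(0)=\mathbf W$, whose definition is recalled in Subsection 4.1. One parameter is enough: for generators $g_1,\dots,g_l$, the derivative $\sum_ja^j\partial/\partial\theta^j$ at the origin is $d/dt$ for $g=\sum_ja^jg_j$. A dot denotes $d/dt$ at $t=0$. Quantities written without $t$, including $K$, $R$, $k_{\mathbf W}$ and $r$, are taken at $t=0$.

Given a $d\times d$ matrix $A$, we write
$$B_y=D_y-[W_y,A],\qquad\text{where } [W_y,A]=W_yA-AW_y. \tag{2}$$

**Theorem 1.** *Let $\mathbf W$ be irreducible, let $g\in\mathcal G_1$, and let the initial distribution be any $P$ independent of $t$. The following are equivalent.*

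- **(B1)** *There is a matrix $A$ with $uA=0$, $AP=0$, and $B_yR\subset K$ for all $y$.*
- **(B2)** *$\dot p$ vanishes on all words.*
- **(B3)** *$\dot p$ vanishes on the words of length $k_{\mathbf W}+r+1$.*
- **(B4)** *For some $k\ge k_{\mathbf W}+r+1$, $\dot p$ vanishes on the words of length $k$.*

**Theorem 2.** *Let $\mathbf W$ be irreducible, let $g\in\mathcal G_1$, and let the initial distribution be the stationary distribution $P(t)$ of $|\mathbf W(t)|$. The following are equivalent.*

- **(C1)** *There is a matrix $A$ with $uA=0$ and $B_yR\subset K$ for all $y$.*
- **(C2)** *$\dot p$ vanishes on all words.*
- **(C3)** *$\dot p$ vanishes on the words of length $k_{\mathbf W}+r+1$.*
- **(C4)** *For some $k\ge k_{\mathbf W}+r+1$, $\dot p$ vanishes on the words of length $k$.*

In particular, the length $2d-1$ always suffices.

### 2.3 Relation to the printed statement

In [4], the first conditions read $g\in\mathcal N_P+\mathcal N_{2,P}$ and $g\in\mathcal N_{P_{\mathbf W}}+\mathcal N_2$. Written out, they are (B1) and (C1) with two more demands on the decomposition (2):

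- **(H1)** $B_yK\subset K$ for all $y$.
- **(H2)** Each $B_y$, and hence each $[W_y,A]$, vanishes outside the support of $W_y$.

The remaining demand in [4], $u\sum_yB_y=0$, follows from $uA=0$ and $g\in\mathcal G_1$. The third difference concerns the length:

- **(H3)** In place of $r$, the paper [4] uses $k_{(P,\mathbf W)}$, the least $k$ with $R_k+K=R+K$.

(The thresholds in (B4) and (C4) of [4] are printed in the notation of a later section. We read them as those of (B3) and (C3).)

Our three amendments are to drop (H1), (H2) and (H3). Section 5 shows that keeping any one of them makes both theorems false. Away from degenerate points the amendments change nothing.

**Corollary 1.** *Suppose that $K=\{0\}$, and that either $R=\mathbb R^d$ or all entries of all $W_y$ are positive. Then Theorems 2, 3, 5 and 6 of [4] hold as printed.*

*Proof.* Let $B_yR\subset K$. Then (H1) is automatic whenever $K\subset R$. The demand (H2) is empty under full support. It also holds when $K=\{0\}$ and $R=\mathbb R^d$, because then $B_y=0$. Finally, $r=k_{(P,\mathbf W)}$ whenever $K\cap R=\{0\}$. So Theorems 1 and 2 give [4, Theorems 5 and 6]. The conditions (B4)′ and (C4)′ of [4, Theorems 2 and 3], which concern all $k$ from the threshold on, follow from the second conditions and imply the fourth. ∎

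When $|\mathcal Y|\ge2$, the corollary applies to almost every $\mathbf W$. Indeed, the determinant with rows $u,uW_y,\dots,uW_y^{d-1}$ is a nonzero polynomial in $W_y$, since it is a Vandermonde determinant for diagonal $W_y$.

## 3 Derivative of the observed distribution

In this section, $(\mathbf W(t),P(t))$ is any differentiable curve of $\mathcal Y$-indexed transition matrices and initial distributions, and $B_y$ is defined by (2) with $D_y=\dot W_y$. The product rule gives
$$\dot v_{yw}=\dot W_yv_w+W_y\dot v_w. \tag{3}$$

**Lemma 1.** *Suppose that $\dot p$ vanishes on the words of some length $k\ge k_{\mathbf W}+r+1$. Then there is a matrix $A$ with $uA=0$, $AP=-\dot P$, and $B_yR\subset K$ for all $y$.*

*Proof.* By (1), $\dot p$ also vanishes on all shorter words. Put $O(t)=P^{k_{\mathbf W}}[\mathbf W(t)]$, so that $\operatorname{Ker}O=K$. The entries of $O(t)v_w(t)$ are probabilities of words of length $k_{\mathbf W}+|w|$. Hence
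$$\dot Ov_w+O\dot v_w=0\qquad(|w|\le r+1). \tag{4}$$

Choose a set $S$ of words of length at most $r$, containing the empty word, such that $(v_w)_{w\in S}$ is a basis of $R$. Define
$$Av_w=-\dot v_w\qquad(w\in S),$$
and let $A$ vanish on a complement of $R$. Then $AP=-\dot P$. Also $uA=0$, because $u\dot v_w=\dot p(w)=0$ for $w\in S$. By (4), $\dot O=OA$ on $R$.

Now let $w\in S$ and $y\in\mathcal Y$. Since $v_{yw}=W_yv_w$ lies in $R$, the relations (4) and (3) give
$$0=\dot Ov_{yw}+O\dot v_{yw}=O\,(AW_y+\dot W_y-W_yA)\,v_w=OB_yv_w .$$
Thus $B_y$ maps a basis of $R$ into $K$. ∎

**Lemma 2.** *Suppose that $uA=0$, $\dot P+AP\in K$, and $B_yR\subset K$ for all $y$. Then $\dot p$ vanishes on all words.*

*Proof.* Put $z_w=\dot v_w+Av_w$. For any matrix $A$, the relation (3) can be rewritten as
$$z_{yw}=W_yz_w+B_yv_w. \tag{5}$$
We have $z_\emptyset\in K$, $W_yK\subset K$ and $B_yv_w\in K$. By induction, every $z_w$ lies in $K$. Hence $\dot p(w)=u\dot v_w=uz_w=0$. ∎

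*Remark 1.* Choosing a basis among the vectors $v_w$ is a classical device for weighted and probabilistic automata [8, 9]. Comparing the words $w$ and $yw$ is a first-order version of the use of a Hankel matrix and its shift in realization theory [10]. Lemma 2 is the telescoping computation of [4, Appendix A], written as a recursion. The main simplification is Lemma 1.

## 4 Exponential family and local equivalence

### 4.1 Tangent vector of the exponential family

By the Perron–Frobenius theorem [11], the spectral radius of an irreducible non-negative matrix is an algebraically simple eigenvalue with positive left and right eigenvectors. Being simple, this eigenvalue depends smoothly on the matrix, and so do its normalized eigenvectors.

In particular, the vectors fixed by $|\mathbf W|$ are the multiples of the stationary distribution $P_{\mathbf W}$. Since $uP_{\mathbf W}=1$,
$$I-|\mathbf W|\ \text{ is injective on }\operatorname{Ker}u. \tag{6}$$

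Let $\lambda_t$ and $\ell_t$ be the Perron–Frobenius eigenvalue and left eigenvector of
$$M_t(x|x')=\sum_ye^{tg(y,x,x')}W_y(x|x'),$$
normalized by $\ell_tP_{\mathbf W}=1$. Then $\lambda_0=1$ and $\ell_0=u$. The exponential family of [4] is
$$W_y(t)(x|x')=\lambda_t^{-1}\,\ell_t(x)\,e^{tg(y,x,x')}\,W_y(x|x')\,\ell_t(x')^{-1}. \tag{7}$$

**Lemma 3.** *For $g\in\mathcal G_1$, we have $\dot W_y=D_y$.*

*Proof.* Differentiate $\ell_tM_t=\lambda_t\ell_t$. Since $u\dot M=u\sum_yD_y=0$, we get $\dot\ell\,|\mathbf W|=\dot\lambda u+\dot\ell$. Multiplying by $P_{\mathbf W}$ gives $\dot\lambda=0$. So $\dot\ell$ is a multiple of $u$, and the normalization forces $\dot\ell=0$. Now differentiate (7). ∎

### 4.2 Proofs of the theorems

*Proof of Theorem 1.* The implications (B2) ⇒ (B3) ⇒ (B4) are immediate. By Lemma 3, Section 3 applies, with $\dot P=0$. Lemma 1 gives (B4) ⇒ (B1), and Lemma 2 gives (B1) ⇒ (B2). ∎

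*Proof of Theorem 2.* The implications (C2) ⇒ (C3) ⇒ (C4) are immediate, and Lemma 1 gives (C4) ⇒ (C1).

Assume (C1). By Lemma 2, it suffices to show that $z=\dot P+AP$ lies in $K$. Stationarity means $\sum_yv_y(t)=P(t)$, so $\sum_yz_y=z$. Summing (5) over $y$ with $w=\emptyset$, we obtain
$$(I-|\mathbf W|)z=\sum_yB_yP\in K .$$
By (6), $I-|\mathbf W|$ maps its invariant subspace $K\subset\operatorname{Ker}u$ onto itself. Since $uz=0$, the injectivity (6) now gives $z\in K$. ∎

## 5 Necessity of the amendments

In each example, $\mathbf W$ is irreducible and $P=P_{\mathbf W}$. Each one applies to both theorems.

### 5.1 Two-hidden-state case: (H1)

**Example 1.** Let $\mathcal X=\mathcal Y=\{\pm1\}$, $W_y(x|x')=1/4$ and $g(y,x,x')=yx'$. Then $P$ is uniform, and
$$W_y(t)(x|x')=\tfrac14(1+yx'\tanh t),\qquad W_y(t)P=\tfrac12P .$$
For every $t$, the distribution $P$ is stationary and the observed sequence consists of independent fair bits. So (B2) and (C2) hold.

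Here $R=\mathbb RP$ and $K=\operatorname{Ker}u$, so $R+K=\mathbb R^2$. If (B1) or (C1) held together with (H1), we would have $uB_y=0$. Since $uW_y=u/2$ and $uA=0$, we also have $u[W_y,A]=0$, and hence $uD_y=0$. However, $(uD_y)(x')=yx'/2$.

This $g$ is the generator $g_2$ that is counted as distinguishable in [4, Subsection 6.1.2]. Under full support, the points at which the printed characterization fails can be determined exactly.

**Proposition 1.** *Suppose that $|\mathcal Y|\ge2$ and that all entries of all $W_y$ are positive. The printed form of (B1) is equivalent to (B2) for all $g\in\mathcal G_1$ if and only if $K\subset R$. The same holds for (C1) and (C2).*

The proof is in Appendix A.

### 5.2 Shift-register case: (H3)

**Example 2.** Let $n\ge3$, $\mathcal Y=\{\pm1\}$ and $\mathcal X=\{\pm1\}^n$. Put $W_y(x|x')=1/2$ if $x=(y,x'_1,\dots,x'_{n-1})$, and $0$ otherwise. Then $P$ is uniform. Since $uW_y=u/2$, we have $K=\operatorname{Ker}u$ and $k_{\mathbf W}=k_{(P,\mathbf W)}=0$. For $|w|\le n$, the vector $v_w$ is proportional to the indicator of the states beginning with $w$. Hence $r=n$.

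For $g(y,x,x')=yx'_n$, we have
$$W_y(t)(x|x')=(1+yx'_n\tanh t)\,W_y(x|x').$$
The matrix $|\mathbf W(t)|$ is doubly stochastic, so $P$ is stationary for all $t$. The first $n$ observations $(Y_n,\dots,Y_1)$ form the hidden state at time $n$, which is uniform. Thus $\dot p$ vanishes on all words of length at most $n$. However, $\mathsf E[Y_{n+1}Y_1]=\tanh t$, so (B2) and (C2) fail.

The length in [4] is $1$, or $3$ if both indices are required to be positive. So the printed (B3) and (C3) hold. As $n$ is arbitrary, no function of $k_{\mathbf W}$ and $k_{(P,\mathbf W)}$ is a sufficient length. The example also shows that $k_{\mathbf W}+r+1$ cannot be lowered in general.

### 5.3 Three-hidden-state case: (H2)

**Example 3.** Let
$$W_0=\frac16\begin{pmatrix}2&1&1\\1&1&1\\0&0&0\end{pmatrix},\qquad 
W_1=\frac16\begin{pmatrix}1&2&2\\0&0&0\\2&2&2\end{pmatrix},\qquad 
P=\frac16\begin{pmatrix}3\\1\\2\end{pmatrix}.$$
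The vectors $P$, $W_0P$ and $W_0^2P$ are proportional to $(3,1,2)^T$, $(3,2,0)^T$ and $(8,5,0)^T$, so $R=\mathbb R^3$. Also $e_2-e_3\in K$, where $e_1,e_2,e_3$ is the standard basis. Take the generator $g\in\mathcal G_1$ given by
$$D_0=\frac16\begin{pmatrix}0&-1&-1\\1&0&0\\0&0&0\end{pmatrix},\qquad 
D_1=\frac16\begin{pmatrix}0&1&1\\0&0&0\\-1&0&0\end{pmatrix}.$$
The matrix $A=(e_1-e_2)(1,-1,-1)$ satisfies $uA=0$ and $AP=0$, and it gives $B_0=0$ and $B_1=\frac16(e_2-e_3)e_1^T$. So (B1) and (C1) hold, and hence so do (B2) and (C2).

Suppose that some $A$ satisfies $uA=0$, $B_yR\subset K$ and (H2). The third row of $[W_0,A]$ and the second row of $[W_1,A]$ vanish, that is,
$$e_3^TAW_0=0,\qquad e_2^TAW_1=0 .$$
The vector $e_1$ lies in the images of both $W_0$ and $W_1$. So the last two entries of $Ae_1$ vanish, and $uA=0$ gives $Ae_1=0$. Therefore
$$uD_0e_1=uW_0Ae_1-uAW_0e_1+uB_0e_1=0,$$
which contradicts $uD_0e_1=1/6$.

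## 6 Conclusion

In Sections 3 and 4, we have obtained both local equivalence theorems from the definition $Av_w=-\dot v_w$ and the product rule. The proof covers every irreducible model, with no assumption of minimality or full support. In Section 5, we have shown that each of the three departures from the statement in [4] is forced.

The printed theorems remain valid under Condition (E1) of [4], which is assumed in its construction of generators at non-singular points. The dimension counts at singular points should be redone with (B1) and (C1). We have not carried this out for the conditionally independent model of [4, Sections 7 and 8].

## Appendix A. Proof of Proposition 1

Under full support, (H2) is empty. If $K\subset R$, then (H1) is automatic, and Theorems 1 and 2 apply. Otherwise, put
$$m=\dim K/(K\cap R)\ge1,\qquad n=\dim\mathbb R^d/K\ge1 .$$

*Step 1:* Consider the families $(D_y)$ with $u\sum_yD_y=0$ and $D_yR=\{0\}$. By full support, each comes from some $g\in\mathcal G_1$. Each satisfies (B1), respectively (C1), with $A=0$, and hence (B2), respectively (C2).

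Such a family induces maps $\bar D_y:K/(K\cap R)\to\mathbb R^d/K$ with $u\sum_y\bar D_y=0$. Every family $(\bar D_y)$ with this property arises. To see this, lift it on a complement $K'$ of $K\cap R$ in $K$, and extend it by zero on a complement of $K'$ containing $R$. These families $(\bar D_y)$ form a space of dimension $m(n|\mathcal Y|-1)$.

*Step 2:* Suppose that a family from Step 1 has the form $D_y=[W_y,A]+B_y$ with $uA=0$ and (H1). For $v\in K\cap R$, we have $W_yAv\equiv AW_yv$ modulo $K$. Since $K$ and $K\cap R$ are invariant, $W_wAv\equiv AW_wv$ for all $w$. Hence $uW_wAv=0$ for all $w$, that is, $Av\in K$.

Thus $A$ induces a map $\bar A:K/(K\cap R)\to(\operatorname{Ker}u)/K$, and $\bar D_y=W_y\bar A-\bar AW_y$. Families of this form make up a space of dimension at most $m(n-1)<m(n|\mathcal Y|-1)$. So some family from Step 1 violates the printed condition. ∎

## Appendix B. Global equivalence

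The comparison of $w$ and $yw$ also gives the global result [1], [4, Theorem 4]. We include this standard argument for completeness. Consider two pairs $(\mathbf W,P)$ and $(\mathbf W',P')$, with $\mathbf W$ and $\mathbf W'$ irreducible as assumed in [4, Section 3]. Primes refer to the second pair. Put
$$E=(R+K)/K,\qquad s=\max(k_{\mathbf W},k_{\mathbf W'}),\qquad m=\max(k_{(P,\mathbf W)},k_{(P',\mathbf W')}).$$

**Proposition 2.** *The following are equivalent.*

- **(A1)** *There is an isomorphism $T:E\to E'$ with $T[P]=[P']$ and $TW_y=W'_yT$ for all $y$.*
- **(A2)** *$p=p'$ on all words.*
- **(A4)** *$p=p'$ on the words of length $s+m+1$.*

*They imply $\dim E=\dim E'$ and $k_{(P,\mathbf W)}=k_{(P',\mathbf W')}$.*

*Proof.* Clearly (A2) implies (A4).

Assume (A4). The matrices $O=P^s[\mathbf W]$ and $O'=P^s[\mathbf W']$ induce injective maps on $E$ and $E'$. By (1), $Ov_w=O'v'_w$ for $|w|\le m+1$. The classes with $|w|\le m$ span $E$ and $E'$, so the two injections have the same image. Hence $T=O'^{-1}O$ is an isomorphism with $T[v_w]=[v'_w]$ for $|w|\le m+1$. For $|w|\le m$ we get $TW_y[v_w]=[v'_{yw}]=W'_yT[v_w]$, which proves (A1).

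Assume (A1). Then $T[v_w]=[v'_w]$ for all $w$, which gives the last assertion. The functional $\varphi(v)=u'T[v]-uv$ on $R$ vanishes at $P$ and on $(I-|\mathbf W|)R$. By (6), the latter space contains $R\cap\operatorname{Ker}u$. So $\varphi=0$, and evaluating at $v_w$ gives (A2). ∎

Conditions (A1)′ and (A3) of [4] also assert $k_{\mathbf W}=k_{\mathbf W'}$, which does not follow from equivalence. In Example 2, take $W'_y=W_y^T$ and $P'=P$. Both pairs emit independent fair bits. However, $\mathbf W'$ reads out the $n$ coordinates of its initial state one by one, so $k_{\mathbf W'}=n$, whereas $k_{\mathbf W}=0$.
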